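# SHARP LIMITS OF RANK CONTROL IN NEWTON'S METHOD AT CORANK-ONE ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levin and Ben-Israel solve $\mathbf f(\mathbf x)=\mathbf 0$ by a Newton iteration that discards the singular values of the Jacobian below a tolerance, and they lower the tolerance as the iteration proceeds. We determine what such rank control can achieve at a zero of a smooth system where the Jacobian has a one-dimensional kernel and the multiplicity $\mu$ is finite. If $\mu\le3$, a slowly decreasing tolerance gives convergence from a whole neighborhood. For every $\mu\ge4$ there is a polynomial system for which no nonincreasing tolerance is locally convergent. The tolerance $\|\mathbf f\|\,\big|\log\|\mathbf f\|\big|$, which can rise, is locally convergent for all $\mu$, with R-linear factor at most $(1-1/\mu)^{1/\lceil\log_2\mu\rceil}$. In the worst case, no choice of ranks, Levenberg–Marquardt parameters or damping factors in $[0,1]$ gives a smaller factor.

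*Mathematics Subject Classification.* Primary 65H10; Secondary 65F20, 65Y20.

*Key words and phrases.* Newton's method, outer inverse, truncated SVD, multiple zero, lower bound.

## 1. Introduction

Notation: $\mathbf f:\mathbb R^n\to\mathbb R^m$ is of class $C^\infty$, with $m\ge n\ge2$. Its Jacobian $J=J_{\mathbf x}$ has singular values $\sigma_1\ge\dots\ge\sigma_n$ and left and right singular vectors $u_i,v_i$. Norms are Euclidean, and $S(\mathbf x,r)$ is an open ball. We write $A\asymp B$ if each of $A,B$ is at most a constant times the other.

Given tolerances $\epsilon_k>0$, the truncated Newton iteration for $\mathbf f(\mathbf x)=\mathbf 0$ is

$$\mathbf x^{k+1}:=\mathbf x^k-\sum_{\sigma_i>\epsilon_k}\frac{u_i^T\mathbf f(\mathbf x^k)}{\sigma_i}\,v_i\ ,\qquad k=0,1,\dots\tag{1}$$

with the SVD taken at $\mathbf x^k$. The matrix applied to $\mathbf f(\mathbf x^k)$ is a $\{2\}$-inverse of the Jacobian. Such iterations go back to Ben-Israel [1], Nashed and Chen [10], and Chen, Nashed and Qi [2]. Levin and Ben-Israel [8] compare two ways of choosing the tolerance:

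**Method 1:** $\epsilon_k$ is constant.

**Method 2:** $\epsilon_{k+1}:=\epsilon_k/10$.

A fixed truncation may stop at a point that is not a zero. Method 2 is meant to prevent this by letting the rank grow. We ask how far this idea can be taken at singular zeros.

A zero $\mathbf x^*$ has *corank one* if $\operatorname{rank}J_{\mathbf x^*}=n-1$. Such a zero has *multiplicity* $\mu$ if the minimum of $\|\mathbf f\|$ on the sphere $\|\mathbf x-\mathbf x^*\|=s$ is $\asymp s^\mu$ as $s\to0$. For $m=n$ this is the usual multiplicity, and all double and triple zeros have corank one. A method is *locally convergent* if, for every $r>0$, all runs started close enough to $\mathbf x^*$ stay in $S(\mathbf x^*,r)$ and tend to $\mathbf x^*$.

Our first result is that decreasing tolerances work up to multiplicity three and no further. Method 2 is locally convergent for $\mu=2$, and also for $\mu=3$ once the divisor $10$ is replaced by $10/9$ (Theorem 1). For each $\mu\ge4$, a single polynomial system defeats all nonincreasing tolerances, even those chosen with knowledge of the starting point (Theorem 3).

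Our second result is the exact worst-case rate when the rank is also allowed to fall. Put

$$q:=\lceil\log_2\mu\rceil\ ,\qquad \rho_\mu:=\Big(1-\frac1\mu\Big)^{1/q}.\tag{2}$$

The factor $\rho_\mu$ is achieved, without knowledge of $\mu$, by the following rule (Theorem 2).

**Method 3:** $\epsilon_k:=\|\mathbf f(\mathbf x^k)\|\,\big|\log\|\mathbf f(\mathbf x^k)\|\big|$, stopping if $\mathbf f(\mathbf x^k)=\mathbf 0$.

No smaller factor can be guaranteed, even in the much larger class of iterations

$$\mathbf x^{k+1}:=\mathbf x^k-\sum_{\sigma_i>0}\phi_i^k\,\frac{u_i^T\mathbf f(\mathbf x^k)}{\sigma_i}\,v_i\ ,\qquad 1\ge\phi_1^k\ge\phi_2^k\ge\dots\ge0\ ,\tag{3}$$

however the factors $\phi_i^k$ are chosen (Theorem 4). This class contains (1), the Levenberg–Marquardt steps $\phi_i=\sigma_i^2/(\sigma_i^2+\tau)$ with any $\tau\ge0$, and all their damped versions. In one variable Newton's method has the factor $1-1/\mu$, so systems cost exactly $\lceil\log_2\mu\rceil$ times as many steps, asymptotically and in the worst case.

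Linear convergence of Newton's method at singular zeros was proved by Reddien [11] and by Decker, Keller and Kelley [5], under nondegeneracy conditions and from restricted starting regions. Griewank and Osborne [6] showed that it can diverge near a triple zero. Zeng [12] proved quadratic convergence of a fixed-rank truncation at semiregular zeros, a class that excludes isolated multiple zeros.

The idea of correcting the regular directions before moving in the singular one is not new. Li and Zhi [9] and Lee, Li and Zhi [7] combine it with higher derivatives and obtain quadratic convergence, by methods outside (3). Davis, Drusvyatskiy and Jiang [4] (see also [3]) alternate gradient steps with Polyak steps and obtain nearly linear convergence in degenerate minimization. To our knowledge, the threshold between $\mu=3$ and $\mu=4$ and the optimal factor (2) are new. We make no claims about higher corank.

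## 2. Convergence

Let $\mathbf x^*$ be a corank-one zero of finite multiplicity $\mu$. We use the classical Lyapunov–Schmidt coordinates. Since (1) is invariant under translations of $\mathbf x$ and orthogonal changes of coordinates, assume $\mathbf x^*=\mathbf 0$ and $J_{\mathbf 0}=\operatorname{diag}(\Sigma,0)$, with $\Sigma$ nonsingular of order $n-1$. Then

$$z:=(f_1,\dots,f_{n-1})\ ,\qquad t:=x_n$$

are local coordinates, and $\mathbf f=(z,g(z,t))$, where $g$ and its first derivatives vanish at the origin. As $\|\mathbf f\|\asymp\|z\|+\|g(0,t)\|$, we have $g(0,t)=at^\mu+O(t^{\mu+1})$ with $a\neq0$ and an integer $\mu\ge2$.

Put $h:=g-g_zz$ and $\kappa:=\frac12\,\partial^2z/\partial x_n^2\,(\mathbf 0)$. Taylor's formula gives

$$\begin{gathered}\|\mathbf x\|\asymp\|z\|+|t|\ ,\qquad\|\mathbf f\|\asymp\|z\|+|t|^\mu\ ,\\ g_t=\mu at^{\mu-1}+O(|t|^\mu+\|z\|)\ ,\qquad h=at^\mu+O(|t|^{\mu+1}+\|z\|^2)\ .\end{gathered}\tag{4}$$

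Near the origin $\sigma_{n-1}>\sigma_n$. Hence the truncated inverse $T$ of rank $n-1$ depends smoothly on $\mathbf x$, and so do the orthogonal projectors $P:=TJ$ and $Q:=JT$. We call $p:=-T\mathbf f$ the *reduced step* and, when $\sigma_n>0$, we call $-J^\dagger\mathbf f$ the *full step*.

A superscript $+$ marks a value after a step. Estimates are for points near the origin, $C$ denotes various constants, and $o(1)$ tends to zero uniformly as the neighborhood shrinks.

**Lemma 1.** *(a) $\sigma_n=(1+O(\|\mathbf x\|))\,\|g_t\|$ and $\|(I-Q)\mathbf f\|\le C(\|z\|^2+|t|^\mu)$.*

*(b) The reduced step, with last coordinate $p_n$, satisfies*

$$|p_n|\le C\|\mathbf x\|\,\|p\|\ ,\qquad\|z\|\le C(\|p\|+|t|^\mu)\ ,\qquad\|z^+\|\le C(\|z\|^2+|t|^\mu)\ .\tag{5}$$

*Moreover, for all small $d$,*

$$p(\mathbf x+d)=p-Pd+O\big((\|\mathbf f\|+\|d\|)\,\|d\|\big)\ .\tag{6}$$

*(c) If $g_t\ne0$, the full step changes $t$ by*

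$$\Delta=-\frac{g_t^Th}{\|g_t\|^2}+O\Big(\frac{\|\mathbf x\|\,\|h\|}{\|g_t\|}\Big)\ ,$$

*with no error term if $m=n$. If $|\Delta|\le|t|$, then $z^+=\kappa\Delta^2+O(|t|^3+|t|\,\|z\|+\|z\|^2)$.*

*Proof.* (a) Let $D:=\partial(z,t)/\partial\mathbf x=\operatorname{diag}(\Sigma,1)(I+O(\|\mathbf x\|))$. Then

$$J=\begin{pmatrix}I&0\\g_z&I\end{pmatrix}\begin{pmatrix}I&0\\0&g_t\end{pmatrix}D\ ,\qquad\mathbf f=JD^{-1}\begin{pmatrix}z\\0\end{pmatrix}+\begin{pmatrix}0\\h\end{pmatrix}.$$

By the first identity, $J$ and $\operatorname{diag}(\Sigma,g_t)$ have the same singular values up to factors $1+O(\|\mathbf x\|)$. Since $\|(I-Q)J\|=\sigma_n$, the second gives $\|(I-Q)\mathbf f\|\le C\sigma_n\|z\|+\|h\|$. Now use (4) and $|t|^{\mu-1}\|z\|\le|t|^\mu+\|z\|^2$.

(b) The first bound holds because $p=Pp$ and the last row of $P$ vanishes at the origin. The second follows from (a) and $\mathbf f=-Jp+(I-Q)\mathbf f$, after absorbing the term $\|z\|^2$. The third follows from $\mathbf f(\mathbf x+p)=(I-Q)\mathbf f+O(\|\mathbf f\|^2)$. For (6), write

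$$p(\mathbf x+d)=-T_{\mathbf x}\mathbf f(\mathbf x+d)-(T_{\mathbf x+d}-T_{\mathbf x})\,\mathbf f(\mathbf x+d)$$

and expand the first term.

(c) Let $d$ be the full step and write $Dd=(\zeta-z,\Delta)$. The pair $(\zeta,\Delta)$ minimizes

$$\|\mathbf f+Jd\|^2=\|\zeta\|^2+\|e\|^2\ ,\qquad e:=g_z\zeta+h+g_t\Delta\ .$$

So $\|e\|\le\|h\|$, $\zeta=-g_z^Te$ and $g_t^Te=0$. Thus $\|\zeta\|\le C\|\mathbf x\|\,\|h\|$, with $\zeta=0$ if $m=n$, and the formula for $\Delta$ follows.

If $|\Delta|\le|t|$, then $d=(0,\dots,0,\Delta)+O(t^2+\|z\|)$ and $\zeta=O(\|\mathbf x\|^3)$. Substitute these into $z^+=\zeta+\frac12z''(\mathbf 0)[d,d]+O(\|\mathbf x\|^3)$. □

By (4) and Lemma 1(c), there are $\eta_0>0$ and $C_1\ge\|\kappa\|+1$ such that a full step from a point with $t\ne0$ satisfies

$$\|z\|\le\eta|t|^{\mu-1},\ \ \eta\le\eta_0\quad\Longrightarrow\quad t^+=\Big(1-\frac1\mu+O(\eta+|t|)\Big)t\ ,\quad\|z^+\|\le C_1(t^+)^2 .\tag{7}$$

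This estimate needs $\|z\|$ much smaller than $|t|^{\mu-1}$, but it returns only $\|z\|=O(t^2)$. Reduced steps repair the loss by repeatedly squaring $\|z\|$, which is the source of the logarithm in (2).

**Lemma 2.** *Call a point* settled *if $\|z\|\le K|t|^\mu$. For a suitable constant $K\ge1$, every sequence $\mathbf x^0,\mathbf x^1,\dots$ of reduced steps started near the origin has the following properties.*

*(a) It converges, and*

$$\|\mathbf x^j\|\le C\|\mathbf x^0\|\ ,\qquad\|p(\mathbf x^j)\|\le(C\|\mathbf x^0\|)^{j+1}\ ,\qquad|t_j-t_0|\le C\|\mathbf x^0\|^2 .$$

*(b) If $\mathbf x^j$ is settled, so is $\mathbf x^{j+1}$. If $\mathbf x^j$ is not settled, then $\|\mathbf x^j\|\le C(C\|\mathbf x^0\|)^{(j+1)/\mu}$.*

*(c) If $\|z_0\|\le C_1t_0^2$, then $\mathbf x^{q-1}$ is settled.*

*Proof.* (a) We have $\|p(\mathbf x^0)\|\le C\|\mathbf x^0\|$. By (6) with $d=p$,

$$\|p(\mathbf x^{j+1})\|\le C\|\mathbf x^j\|\,\|p(\mathbf x^j)\|\ ,$$

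an estimate also used in [12]. By induction the steps at least halve, and the iterates stay within $2\|p(\mathbf x^0)\|$ of $\mathbf x^0$. This gives convergence and the first two bounds. Summing the first inequality of (5) gives the third.

(b) Take $K\ge3C$, with $C$ as in (5). At a settled point $t^+=(1+O(t))t$, so $\|z^+\|\le2C|t|^\mu\le K|t^+|^\mu$. At an unsettled point, (5) forces $|t|^\mu\le\|p\|$ and $\|z\|\le2C\|p\|$. Now apply (a).

(c) Here $t_j=(1+O(t_0))t_0$ by (a). By (5) and induction, $\|z_j\|=O(|t_0|^{\min(2^{j+1},\,\mu)})$ for $j\le q-1$. Since $2^q\ge\mu$, it suffices to enlarge $K$. □

We record two consequences. First, at settled points,

$$\sigma_n=(1+o(1))\,\mu\|a\|\,|t|^{\mu-1}\ ,\tag{8}$$

and (7) applies with $\eta=K|t|$.

Second, let $\omega:=1-\frac1{2\mu}$ and take $\eta_0$ small. Consider a sequence of reduced and full steps in which every full step satisfies the hypothesis of (7). A full step followed by any number of reduced steps multiplies $|t|$ by at most $\omega$ and leaves $\|\mathbf x\|\le C|t|$. With Lemma 2(a) this gives

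$$\|\mathbf x^l\|\le C\omega^{N}\|\mathbf x^k\|\qquad(l\ge k)\ ,\tag{9}$$

where $N$ is the number of full steps between $\mathbf x^k$ and $\mathbf x^l$.

**Lemma 3.** *Let $\epsilon_k\to0$ and $\epsilon_k\ge c\,\theta^k$ for some $c,\theta>0$. Fix $k_0$ such that $\epsilon_k<\frac12\sigma_{n-1}(\mathbf 0)$ for $k\ge k_0$. Call* initial *the iterates of (1) from $\mathbf x^{k_0}$ up to the point where the next full step, if any, is taken. Then, as $\mathbf x^0\to\mathbf 0$:*

*(a) $\|\mathbf x^k\|=O(\|\mathbf x^0\|)$ for $k\le k_0$ and for all initial iterates.*

*(b) Uniformly in $k$, initial iterates satisfy $\|p(\mathbf x^k)\|=o(\epsilon_k)$, and unsettled ones satisfy $\|\mathbf x^k\|=o(\epsilon_k)$.*

*(c) If there is a last initial iterate, it is settled and nonzero.*

*Proof.* Step $k$ has length at most $\|\mathbf f(\mathbf x^k)\|/\epsilon_k$, which gives (a) for $k\le k_0$. Later steps near the origin are reduced or full. Lemma 2 gives the rest of (a). It also gives (b), because $s^{(j+1)/\mu}/\theta^j\to0$ uniformly in $j$ as $s\to0$. Finally, a full step requires $\epsilon_k<\sigma_n\le C\|\mathbf x^k\|$, which gives (c). □

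**Theorem 1.** *Let $\mathbf x^*$ be a corank-one zero of multiplicity $\mu$. Let $\epsilon_k\to0$ and $\theta\epsilon_k\le\epsilon_{k+1}\le\epsilon_k$, where $\theta>0$. Then:*

*(a) If $\mu=2$, the iteration (1) is locally convergent.*

*(b) If $\mu=3$ and $\theta\ge9/10$, it is locally convergent, and $\|\mathbf x^k-\mathbf x^*\|=O(\sqrt{\epsilon_k})$.*

*Proof.* We use the notation of Lemma 3 and consider only $k\ge k_0$.

Part 1. Let $\mu=2$, so $q=1$. By Lemma 3(c), (7) and Lemma 2(b),(c), all iterates from the first full step on are settled. Hence (9) holds. It keeps the iterates near the origin, and it gives convergence if there are infinitely many full steps. Otherwise $\sigma_n\le\epsilon_k$ for all large $k$, and $\mathbf x^k\to\mathbf 0$ by (8) and Lemma 3(b).

Part 2. Let $\mu=3$. Call $k$ *regular* if $\mathbf x^k$ is settled and

$$3\|a\|t_k^2\le\tfrac98\,\epsilon_k\ .$$

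The first settled iterate has a regular index. This is clear if the index is $k_0$. Otherwise the preceding step was reduced, and by Lemma 3(b),

$$\sigma_n(\mathbf x^k)\le\epsilon_{k-1}+C\|p(\mathbf x^{k-1})\|\le\big(\tfrac{10}9+o(1)\big)\epsilon_k\ .$$

Now use (8) and $\frac{10}9<\frac98$. Likewise, if $k$ is regular and step $k$ is reduced, then $t_{k+1}=(1+o(1))t_k$ and $\sigma_n(\mathbf x^k)\le\epsilon_k$, so $k+1$ is regular.

Part 3. Let $k$ be regular and step $k$ full. We show that step $k+1$ or step $k+2$ is reduced. Write $t=t_k$. Regularity gives

$$\epsilon_{k+1}\ge2.4\,\|a\|t^2,\qquad\epsilon_{k+2}\ge2.16\,\|a\|t^2,\qquad\epsilon_{k+3}\ge1.944\,\|a\|t^2 .\tag{10}$$

At any point with $z=O(t^2)$ we have $g_t=3at^2+g_{tz}(\mathbf 0)z+O(t^3)$ and $h=at^3+O(t^4)$. Put $b:=g_{tz}(\mathbf 0)\kappa$. By Lemma 1(c), $t_{k+1}=(\frac23+o(1))t$ and $z_{k+1}=(\frac19\kappa+o(1))t^2$. So at $\mathbf x^{k+1}$,

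$$g_t=(w+o(1))\,t^2\ ,\qquad h=\big(\tfrac8{27}a+o(1)\big)t^3\ ,\qquad w:=\tfrac43a+\tfrac19b\ .$$

Suppose step $k+1$ is full, and write its change of $t$ as $st$. Then $\|w\|\ge(2.4-o(1))\|a\|$ by (10), and $|s|\,\|w\|\le(\frac8{27}+o(1))\|a\|$ by Lemma 1(c). Hence $|s|<\frac18$. Since $z_{k+2}=(\kappa s^2+o(1))t^2$ and $b=9w-12a$, at $\mathbf x^{k+2}$ we get

$$\begin{aligned}g_t/t^2&=3\big(\tfrac23+s\big)^2a+s^2b+o(1)=\big(\tfrac43+4s-9s^2\big)a+9s^2w+o(1)\ ,\\ \|g_t\|/t^2&\le\big(\tfrac43+\tfrac{20}3|s|-9s^2+o(1)\big)\|a\|<2.1\,\|a\|\ .\end{aligned}$$

By (10) and Lemma 1(a), step $k+2$ is reduced.

Part 4. Let $l\in\{k+1,k+2\}$ be the first reduced step after $k$. Then $|t_l|\le(\frac{19}{24}+o(1))|t|$ and $\|z_l\|\le C_1t_l^2$. By Lemma 2, $\mathbf x^{l+1}$ is settled, and $|t_j|<0.8\,|t|$ from $j=l$ until the next full step is taken. By (10), $l+1$ is regular.

Thus full steps come in groups of at most two, and $|t|$ shrinks from each group to the next. This keeps the iterates within $O(\|\mathbf x^0\|)$ of the origin. Every iterate is either an unsettled initial one or lies at most two steps after a regular index. In both cases $\|\mathbf x^k\|=O(\sqrt{\epsilon_k})$. □

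**Theorem 2.** *At every corank-one zero $\mathbf x^*$ of finite multiplicity $\mu$, Method 3 is locally convergent. Every run started near $\mathbf x^*$ either stops at $\mathbf x^*$ or satisfies*

$$\limsup_{k\to\infty}\|\mathbf x^k-\mathbf x^*\|^{1/k}\le\rho_\mu\ .$$

*Proof.* Part 1. Near the origin the tolerance is below $\sigma_{n-1}$, so each step is reduced or full. Put $\Lambda:=\big|\log\|\mathbf f\|\big|$. If the step is full, then by (4) and Lemma 1(a),

$$\Lambda\|z\|\le\Lambda\|\mathbf f\|<\sigma_n\le C(|t|^{\mu-1}+\|z\|)\ .$$

So $t\ne0$, and the hypothesis of (7) holds with $\eta=O(1/\Lambda)$. Therefore (9) holds.

Conversely, at a nonzero settled point the tolerance is $O(|t|^\mu\log(1/|t|))$. By (8) the step there is full.

Part 2. Suppose the run does not stop. If no step is full, then no iterate is settled, and Lemma 2(b) gives convergence with factor at most $(C\|\mathbf x^0\|)^{1/\mu}<\rho_\mu$.

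Otherwise, by (7) and Lemma 2(c), at most $q-1$ reduced steps separate each full step from the next. So $\mathbf x^k\to\mathbf 0$ by (9), and $\Lambda\to\infty$. By (7) and Lemma 2(a), the ratio of the values of $t$ at consecutive full steps tends to $1-1/\mu$. Since $\|\mathbf x^k\|\le C|t_k|$ after the first full step, the bound follows. □

## 3. Lower Bounds

In this section $m=n=2$ and $\mathbf x=(y,t)$. Each system has a corank-one zero of multiplicity $\mu$ at the origin and is already in the form used in Section 2. A step of (1) near the origin is zero, reduced or full.

**Theorem 3.** *Let $\mu\ge4$ and*

$$\mathbf f=\begin{pmatrix}z\\ t^\mu-2\mu^3t^2z+6\mu^5z^2\end{pmatrix},\qquad z:=y-t^2 .\tag{11}$$

*There are $r>r'>0$ and $C$ with the following properties. Say that a run* fails *if it leaves $S(\mathbf 0,r)$ or converges to a point that is not a zero.*

*(a) From every point of the open set $\{0<|t|<r',\ |z|<|t|^\mu\}$, the iteration (1) fails for every nonincreasing sequence of tolerances. It also fails for every nondecreasing choice of ranks.*

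*(b) For each fixed sequence of tolerances as in Theorem 1, with any $\theta>0$, it fails from every sufficiently small $\mathbf x^0$ with $|t_0|>C\|\mathbf x^0\|^2$.*

*Proof.* Part 1. The full step is exactly

$$\Delta=-\frac h{g_t}=\frac{6\mu^5z^2-t^\mu}{\mu t^{\mu-1}-4\mu^3tz}\ ,\qquad z^+=-\Delta^2 .$$

Let $B$ be the set of points with $t\ne0$ and $z=-st^2$ for some $s\ge\mu^{-2}$. At a point of $B$ with $|t|\le1$, put $\nu:=t^{\mu-4}\in[-1,1]$. Then

$$|g_t|=(4\mu^3s+\mu\nu)\,|t|^3\ge3\mu|t|^3\ ,\qquad\frac\Delta t=\frac{6\mu^5s^2-\nu}{4\mu^3s+\mu\nu}\ge1\ .\tag{12}$$

Indeed, the numerator exceeds the denominator by at least $2\mu^3s-\mu-1>0$. So a full step at least doubles $|t|$. It leads to a point of $B$, because $s^+=(\Delta/t^+)^2\ge\frac14$.

Part 2. Suppose step $k$ is full and starts at a settled point close to the origin, with $t_k=\tau\ne0$. By (8),

$$\epsilon_k<\sigma_2\le(1+o(1))\,\mu|\tau|^3 .$$

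By (7), the next point has $|t|\ge0.74\,|\tau|$ and $s=(\mu-1)^{-2}+o(1)$, so it lies in $B$.

If $r$ is small, then (12) and Lemma 1(a) give $\sigma_2\ge1.2\,\mu|\tau|^3>\epsilon_k$ at every point of $B\cap S(\mathbf 0,r)$ with $|t|\ge0.74\,|\tau|$. Hence, if the tolerances do not increase, all later steps in the ball are full. The same is true if the ranks do not decrease. By Part 1 the run leaves the ball.

Part 3. The first full step, if there is one, starts at a nonzero settled point close to the origin. This follows from Lemma 2(a),(b) in case (a). In case (b) it follows from Lemma 3, since no step before $k_0$ is full when $\mathbf x^0$ is small. Part 2 then applies.

If there is no full step, the run converges by Lemma 2(a), and $t$ changes by at most $C\|\mathbf x^0\|^2<|t_0|$. The limit is therefore not the origin, which is the only zero of (11). □

**Theorem 4.** *Let $\mu\ge2$ and $0<\lambda<\rho_\mu$. There are $\beta,r>0$ such that, for*

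$$\mathbf f=\begin{pmatrix}z\\t^\mu+\beta tz\end{pmatrix},\qquad z:=y+y^2+t^2\ ,\tag{13}$$

*every sequence (3) started in the open set $\{\mathbf x\in S(\mathbf 0,r):0<z<t\}$ satisfies*

$$\|\mathbf x^k\|\ge t_k\ge\lambda^{k+q}\,t_0\ ,\qquad k=0,1,\dots$$

*Proof.* Choose $0<\eta<1/(4\mu^2)$ with

$$\Big(1-\frac1\mu-2\eta\Big)(1-2\eta)^{q-1}\ge\lambda^q\ ,\tag{14}$$

and put

$$c_1:=\frac{\eta^2}2\ ,\qquad c_{i+1}:=\frac{c_i^2}4\ ,\qquad\beta:=\frac2{\eta c_q}\ ,\qquad\gamma:=\frac\eta\beta\le\frac{\eta^2}4\ .$$

Constants below may depend on these numbers, but not on the factors $\phi_i$. Let $R$ be the set of points near the origin with

$$t>0\ ,\qquad-\gamma t^{\mu-1}\le z\le t\ .$$

On $R$ we have $\|\mathbf x\|\asymp t$ and $g_t=\mu t^{\mu-1}+\beta z>0$.

Part 1. We estimate one step from a point of $R$. Since $h=t^\mu$, the full step $d_F$ changes $t$ by $-\alpha t$, where

$$0<\alpha:=\frac{t^{\mu-1}}{\mu t^{\mu-1}+\beta z}\le\frac1{\mu-\eta}\le\frac1\mu+\eta\ .$$

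The step (3) is $d=(\phi_1-\phi_2)p+\phi_2d_F$, and $\|d\|\le C\phi_1t$. By (5),

$$t^+/t=1-\phi_2\alpha+O(\phi_1\|p\|)\ ,\qquad\|p\|=O(t)\ .\tag{15}$$

Let $E:=z+\nabla z\cdot p$, the first component of $(I-Q)\mathbf f$. The first row of the projector $I-Q$ vanishes at the origin, so Lemma 1(a) gives $|E|\le Ct(z^2+t^\mu)$. Since $\nabla z\cdot d_F=-z$ and the Hessian of $z$ is $2I$,

$$\nabla z\cdot d=-\phi_1z+(\phi_1-\phi_2)E\ ,\qquad z^+=(1-\phi_1)z+(\phi_1-\phi_2)E+\|d\|^2 .\tag{16}$$

Suppose $z\ge0$. As $\|\nabla z\|=1+O(t)$, the first identity gives $\|d\|^2\ge\frac9{10}\phi_1^2z^2-|E|$. Also $(1-\phi_1)z\ge(1-\phi_1^2)z^2$. Therefore

$$z\ge0\quad\Longrightarrow\quad z^+\ge\tfrac12z^2-Ct^{\mu+1}\ .\tag{17}$$

Part 2. We show that the iterates stay in $R$. By (15),

$$t^+\ge\Big(1-\big(\tfrac1\mu+2\eta\big)\phi_1\Big)t\ge\big(1-\tfrac34\phi_1\big)t>0\ .$$

By (16), $z^+\le(1-\phi_1)t+C\phi_1t^2\le t^+$.

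For $z\ge0$, the bound $z^+\ge-\gamma(t^+)^{\mu-1}$ follows from (17). For $z<0$ we have $z^2\le t^\mu$, and the bound follows for small $t$ from

$$z^+\ge-(1-\phi_1)\gamma t^{\mu-1}-C\phi_1t^{\mu+1}\ ,\qquad(t^+/t)^{\mu-1}\ge1-\phi_1+\frac{\phi_1}{2\mu}\ .$$

The first of these comes from (16), and the second from Bernoulli's inequality.

It remains to see that $t$ stays small. Since $Pd_F=p$, we have $Pd=\phi_1p$. As $P$ is close to the projector on the $y$-axis,

$$\|d\|\le C(\|Pd\|+|t^+-t|)\le CM\ ,\qquad M:=\phi_1\|p\|+\phi_2\alpha t\ .$$

By (6), $\|p^+\|\le(1-\phi_1)\|p\|+CtM$. Combining this with (15),

$$t^++\|p^+\|\le t+\|p\|-M+CtM\le t+\|p\|\ .$$

Hence $t_k\le Ct_0$ for all $k$, and the estimates above remain valid throughout if $r$ is small.

Part 3. Call a step *long* if $\phi_2\alpha\ge\eta$. We claim that none of the $q-1$ steps after a long step is long. This is vacuous for $\mu=2$, so let $\mu\ge3$ and let step $k$ be long.

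By (15), $\|d\|\ge\eta t_k-O(t_k^2)$. Since $z_k\ge-\gamma t_k^2$, (16) gives

$$z_{k+1}\ge(\eta^2-\gamma-O(t_k))\,t_k^2\ge c_1t_{k+1}^2\ .$$

Now $2^{q-1}\le\mu-1$, and $t^+\le(1+O(t))t$ at every step. So (17) yields, by induction on $i$,

$$z_{k+i}\ge c_i\,t_{k+i}^{2^i}\ge c_q\,t_{k+i}^{\mu-1}\ ,\qquad1\le i\le q-1\ .$$

At these points $\alpha\le1/(\beta c_q)<\eta$, which proves the claim.

Part 4. By (15), a long step multiplies $t$ by at least $1-1/\mu-2\eta$, and any other step by at least $1-2\eta$. By Part 3 and (14), any block of at most $q$ consecutive steps multiplies $t$ by at least $\lambda^q$. Thus $t_k\ge\lambda^{q\lceil k/q\rceil}t_0\ge\lambda^{k+q}t_0$. □

## 4. Implementation

Two questions about the choice of tolerances remain. The first is whether the divisor $10$ of Method 2 really has to be changed at a triple zero. A small modification of the example of Griewank and Osborne [6] shows that it does.

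**Example 1.** Let $\mathbf f=(z,\ t^3+\frac{21}2tz)$ with $z:=y-t^2$, and put $w:=2+\frac{21}2\,z/t^2$. Then $g_t=(w+1)t^2$, and the full step is

$$t^+=\frac w{w+1}\,t\ ,\qquad w^+=2-\frac{21}{2w^2}\ .$$

It maps each of the following intervals into the next, and the last into the first.

| Interval for $w$ | Lower bound for $\lvert t^+/t\rvert$ |
|---|---|
| $[1.96,\ 2.001]$ | $0.66$ |
| $[-0.74,\ -0.62]$ | $1.63$ |
| $[-26,\ -17]$ | $1$ |

Nonzero settled points near the origin lie in the first interval. From such a point, with $t=\tau$, every three full steps multiply $|t|$ by more than $1.07$. These full steps keep $\sigma_2>0.11\,\tau^2$ until they leave a fixed small ball.

Start Method 2 at such a point. By Lemma 2 and (8), it takes a first full step, at a settled point $\mathbf x^k$, and there $\epsilon_k<3.1\,t_k^2$. There are two cases.

- If step $k+1$ is full, so are all later steps in the ball, because $\epsilon_{k+2}<0.031\,t_k^2$.
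- If step $k+1$ is reduced, then $\mathbf x^{k+2}$ is settled and $\epsilon_{k+2}<0.1\,t_{k+2}^2$. So all steps in the ball from $k+2$ on are full.

In both cases the run leaves the ball, so Method 2 is not locally convergent. With the divisor $10/9$ it is, by Theorem 1(b).

The second question is whether the success of Method 3 depends on its use of the residual. For convergence alone it does not: a sequence fixed in advance suffices, provided it is allowed to rise.

**Proposition 1.** *Let $\epsilon_k:=10^{-k}$ if $k$ is a perfect square, and $\epsilon_k:=1/k$ otherwise. Then (1) is locally convergent at every corank-one zero of finite multiplicity.*

*Proof.* In Lemma 3, take $k_0$ so large that later squares are at least $q$ apart. Modify (1) by forcing a reduced step at every nonsquare $k\ge k_0$. Lemma 3 holds for the modified iteration, with the same proof. By Lemmas 2 and 3 and (7), the iterate at each square $j\ge k_0$ is either settled or an unsettled initial iterate. All full steps therefore start at settled points, and (9) holds.

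If the step at such a square $j$ is reduced, then $\|\mathbf x^j\|\le C\,10^{-j/\mu}$, by (8) or Lemma 3(b). Let $k\ge4k_0$. Either some square in $[k/4,k)$ has a reduced step, or at least $\frac12\sqrt k-1$ full steps occur in this interval. In both cases (9) gives $\|\mathbf x^k\|\le C\omega^{\sqrt k/2}$, with $C$ independent of $\mathbf x^0$.

Also $\|\mathbf x^k\|\le C\|\mathbf x^0\|$ for all $k$. So if $\mathbf x^0$ is small, then $\sigma_n\le C\|\mathbf x^k\|<1/k$ for all $k\ge k_0$, and the modified iteration coincides with (1). □

The table lists which rules are locally convergent at *all* corank-one zeros of a given multiplicity. Method 1 fails, for instance, on (13): near the origin it takes no full step, so it stalls by Lemma 2(a).

| Tolerance | $\mu=2$ | $\mu=3$ | each $\mu\ge4$ |
|---|---|---|---|
| Constant (Method 1) | no | no | no |
| Divided by $10$ (Method 2) | yes | no | no |
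| Divided by $10/9$ | yes | yes | no, nor any nonincreasing sequence |
| Proposition 1 | yes | yes | yes |
| Method 3 | yes | yes | yes |
| Best worst-case factor in (3), achieved by Method 3 | $1/2$ | $\sqrt{2/3}$ | $(1-1/\mu)^{1/\lceil\log_2\mu\rceil}$ |
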